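# ON THE SOLUTIONS FOR WHICH THE EXPECTED DISCREPANCY PRINCIPLE IS ASYMPTOTICALLY OPTIMAL

Claude

*Autonomous unpublished manuscript*

Suppose that a linear equation $Kf_0=g$ is solved by regularisation from $n$ noisy values of $g$, using the "expected" discrepancy principle estimate $\lambda_D$ of the parameter. We determine the fixed solutions $f_0$ for which the inefficiency of $\lambda_D$ tends to 1. The losses are given by a scale of norms, from the $L^2$ norm of the output ($\rho=0$) to the norm of the regularisation space ($\rho=1$). We assume that the eigenvalues of the penalty are asymptotic to a multiple of $\nu^r$, $r>1$, that the design satisfies a quadrature condition, and that $f_0$ is slightly smoother than the loss requires and is not in the null space of the penalty. For $0<\rho\le1$, the inefficiency tends to 1 if and only if the spectral sums of $f_0$ vary regularly with one particular index, the root of a gamma function equation. For the risk it never tends to 1, and it converges if and only if these sums vary regularly. We also find the smallest possible upper limit of the inefficiency for solutions of a given smoothness, and we characterise the solutions for which the inefficiency is bounded.

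## 1. INTRODUCTION

Let $K$ be a linear operator, and suppose that the solution $f_0$ of $Kf=g$ is to be recovered from data
$$y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
in which the errors are uncorrelated, with mean 0 and variance $\sigma^2$. Write $K_nf=(Kf(x_i))_{i=1}^n$. The regularised solution $f_{n\lambda}$ minimises
$$n^{-1}\|K_nf-y\|^2+\lambda\|Pf\|_W^2$$
over a Hilbert space $W$, where $P$ is an orthogonal projection with a finite dimensional null space. Let $A$ be the influence matrix, so that $K_nf_{n\lambda}=Ay$.

Morozov's discrepancy principle [17] selects $\lambda$ by matching $D(\lambda)=n^{-1}\|(I-A)y\|^2$ to the noise level. Following Lukas [15], we study the "expected" estimate $\lambda_D$, which solves $ED(\lambda)=\sigma^2$. It is assessed by the risk and by a family of losses,
$$ER(\lambda)=En^{-1}\|K_n(f_{n\lambda}-f_0)\|^2,\qquad EL_\rho(\lambda)=E\|f_{n\lambda}-f_0\|_\rho^2 .$$
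Here $\|\cdot\|_\rho$ is the norm of a space $W_\rho$ defined in section 2, $\|f\|_0$ is an $L^2$ norm of $Kf$, and $W_1=W$. The inefficiency of an estimate is its loss divided by the minimum loss. The estimate is asymptotically optimal (ao) if its inefficiency tends to 1, and weakly ao if its inefficiency is bounded.

For smooth periodic problems, Wahba [19] and Davies and Anderssen [6] found that $\lambda_D$ is weakly ao for the risk but oversmooths. Lukas [15] extended this to general operators. He also showed that, for very smooth $f_0$ and $\rho>0$, $\lambda_D$ undersmooths with respect to $EL_\rho$ and has unbounded inefficiency. This is a counterpart of the saturation known from the deterministic theory [9]. Later work includes bounds for fixed $n$ [16], and oracle inequalities with constant factors and remainder terms for several versions of the principle [3, 4, 12].

Since $\lambda_D$ can be too large in one norm and too small in another, one may ask when it is exactly right. *For which solutions $f_0$, and in which norms, is $\lambda_D$ ao?* We have not found this question in the literature, and we answer it for $0\le\rho\le1$. Parameters are sometimes corrected in practice by a constant factor (see [10]), so we treat $\vartheta\lambda_D$ for every fixed $\vartheta>0$.

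All the results require Assumptions 1–4 of section 2. These strengthen the assumptions of [15] by asking for an exact asymptotic law for the eigenvalues $\gamma_\nu$ of the penalty and for an explicit quadrature rate. We also require the smoothness index
$$\beta(f_0)=\sup\{\beta:f_0\in W_\beta\}$$
to exceed $\rho$.

Let $g_\nu$ be the coefficients of $f_0$ in the eigenbasis of the penalty. For $0<\beta\le2$, let $V_\beta$ be the class of $f_0$ for which
$$(1.1)\qquad S(x)=\sum_{\gamma_\nu\le x}\gamma_\nu^2g_\nu^2\quad\text{satisfies}\quad\lim_{x\to\infty}\frac{S(ux)}{S(x)}=u^{2-\beta}\quad\text{for all }u>0 .$$
Thus $S$ is regularly varying with index $2-\beta$. For example, $V_\beta$ with $\beta<2$ contains the solutions with $g_\nu^2\sim\nu^{-1-r\beta}(\log\nu)^a$, and $V_2$ contains every $f_0\in W_2$ with $Pf_0\ne0$. Put $\alpha=1/r$ and
$$(1.2)\qquad \Phi_\rho(\beta)=\frac{\Gamma(2+\rho-\beta)\,\Gamma(1-\rho+\beta)}{\Gamma(2-\beta)\,\Gamma(\beta)},\qquad k_\rho=\frac{\Phi_\rho(1-\alpha)}{r+1}.$$
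We define $\Phi_\rho(2)$ by continuity, so it is 2 if $\rho=0$ and 0 if $\rho>0$.

The main result, Theorem 4.1, is that $\vartheta\lambda_D$ is ao for $EL_\rho$ if and only if $f_0\in V_\beta$ for a root $\beta\in(\rho,2]$ of $\vartheta^{\beta+\alpha}\Phi_\rho(\beta)=k_\rho$. The converse direction needs no monotonicity or self-similarity of the coefficients. By Theorem 4.2, for $\lambda_D$ itself there is exactly one admissible root $\beta_\rho$ when $\rho>0$, and none for the risk. In particular, $\lambda_D$ is ao for $EL_1$ exactly when the means $N^{-1}\sum_{\nu\le N}\gamma_\nu^2g_\nu^2$ vary slowly.

Section 3 quantifies the loss for other solutions. Theorem 3.1 gives the limiting inefficiency on $V_\beta$. Theorem 3.2 shows that no solution with the same smoothness index has a smaller upper limit. Theorem 3.3 characterises weak asymptotic optimality. Finally, Theorem 4.3 shows that the inefficiency of $\lambda_D$ for the risk converges only if $f_0$ belongs to one of the classes $V_\beta$.

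Known converse results in regularisation [11, 18] deduce bounds on spectral sums from rates of convergence. Theorems 4.1 and 4.3 are closer to the Mercerian theorems of Drasin and Shea [8] and Bingham and Inoue [2], which deduce regular variation from the convergence of a ratio of transforms. We borrow two ideas from that subject (see [1, Chapter 5]): passing to limits of dilates, and testing a convolution inequality at the order of the function. The limiting equation in Theorem 4.1 is solved by a theorem of Deny [7].

Our results do not concern the solution of $D(\lambda)=\sigma^2$, whose variability is studied in [16]. For independent, identically distributed errors with a finite fourth moment, they do carry over to the principle with the realised noise level, $D(\lambda)=n^{-1}\|\varepsilon\|^2$, in the sense explained after Lemma 2.2.

## 2. PRELIMINARY RESULTS

We use the spectral framework of Cox [5] and Lukas [14, 15]. Let $F$ be a distribution function on $[0,1]$, and let $K:W\to L^2(F)$ be 1–1 and compact with dense range. There are a basis $\{\phi_\nu\}$ of $W$ and numbers $0\le\gamma_1\le\gamma_2\le\cdots$ such that
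$$(K\phi_\nu,K\phi_\mu)_{L^2(F)}=\delta_{\nu\mu},\qquad(P\phi_\nu,P\phi_\mu)_W=\gamma_\nu\delta_{\nu\mu}.$$
Exactly $m=\dim N(P)$ of the $\gamma_\nu$ vanish. The space $W_\rho$ consists of the series $f=\sum a_\nu\phi_\nu$ with $\|f\|_\rho^2=\sum(1+\gamma_\nu)^\rho a_\nu^2<\infty$. Put
$$\Delta_n(f,h)=n^{-1}(K_nf,K_nh)-(f,h)_0 .$$
We write $a\sim b$ if $a/b\to1$, $a\lesssim b$ if $a=O(b)$, and $a\approx b$ if $a\lesssim b\lesssim a$.

ASSUMPTION 1. $E\varepsilon_i=0$ and $E\varepsilon_i\varepsilon_j=\sigma^2\delta_{ij}$, where $\sigma^2>0$ is fixed.

ASSUMPTION 2. $\gamma_\nu\sim(\nu/c)^r$ for some $c>0$ and $r>1$.

ASSUMPTION 3. There are $s\in(0,1-1/r)$, numbers $\rho_1,\dots,\rho_J\in[0,s]$ and a sequence $d_n$ with $d_n^2\,n^{3r/(3r+1)}\to0$ such that
$$|\Delta_n(f,h)|\le d_n\sum_{j=1}^J\|f\|_{\rho_j}\|h\|_{s-\rho_j},\qquad f,h\in W.$$

By continuity, $K_n$ and this inequality extend to $W_s$.

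ASSUMPTION 4. The data are $y=K_nf_0+\varepsilon$, where $f_0=\sum g_\nu\phi_\nu\in W_s$ is fixed and $g_\nu\ne0$ for some $\nu>m$.

Assumption 3 gives a lower bound on $s$. Some nonzero $h\in\operatorname{span}\{\phi_1,\dots,\phi_{n+1}\}$ has $K_nh=0$. Taking $f=h$ shows that $d_n^2\gtrsim n^{-rs}$, and so
$$(2.1)\qquad s>\frac3{3r+1}>\frac{r-1}{r(r+1)}=k_0 .$$

As in [15], losses are minimised over $[\lambda_n,\infty)$. We take $\lambda_n=n^{-1/(s+\alpha)}$. Let $\lambda_\rho$ be a minimiser of $EL_\rho$, and put
$$I_\rho(n,\vartheta)=EL_\rho(\vartheta\lambda_D)/EL_\rho(\lambda_\rho).$$
By Lemma 2.1 below, *every statement for $\rho=0$ also holds with $ER$ in place of $EL_0$.* We write $I_{D/R}$ for the inefficiency of $\lambda_D$ with respect to $ER$.

For fixed $\rho\in[0,1]$, define
$$Y(t)=\sum_\nu g_\nu^2\frac{(t\gamma_\nu)^2}{(1+t\gamma_\nu)^2},\qquad X(t)=\sum_\nu g_\nu^2\frac{(t\gamma_\nu)^{2+\rho}}{(1+t\gamma_\nu)^2},$$
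$$B_\rho(t)=\sum_\nu g_\nu^2(1+\gamma_\nu)^\rho\frac{(t\gamma_\nu)^2}{(1+t\gamma_\nu)^2}.$$
Also put $c_\rho=k_\rho/(\rho+\alpha)$ and
$$v_n(\lambda)=c\,\Gamma(2+\alpha)\Gamma(1-\alpha)\,\sigma^2n^{-1}\lambda^{-\alpha},\qquad \bar L_\rho(\lambda)=B_\rho(\lambda)+c_\rho\lambda^{-\rho}v_n(\lambda).$$

The first lemma is a version of estimates in [5, 14]. We prove it because we need asymptotic equality for arbitrary coefficients $g_\nu$.

**LEMMA 2.1.** *Suppose that Assumptions 1–4 hold, $0\le\rho\le1$, $f_0\in W_\rho$ and $\lambda=\lambda(n)\ge\lambda_n$. If $\lambda\to0$, then*
$$EL_\rho(\lambda)\sim\bar L_\rho(\lambda),\qquad ER(\lambda)\sim\bar L_0(\lambda),\qquad ED(\lambda)-\sigma^2=Y(\lambda)-v_n(\lambda)+o(\bar L_0(\lambda)).$$
*If $\lambda$ is bounded away from 0, then so are $EL_\rho(\lambda)$ and $ER(\lambda)$ for large $n$.*

PROOF: Give $W$ the inner product $[f,w]=(f,w)_0+\lambda(Pf,Pw)_W$, with norm $|\cdot|$, and let $\bar\lambda=\min\{\lambda,1\}$. Then $\|w\|_\tau\le\bar\lambda^{-\tau/2}|w|$ for $0\le\tau\le1$. Hence $\Delta_n$ is represented by an operator $R$ with $\|R\|\le\eta=Jd_n\bar\lambda^{-s/2}$. We have $\eta\to0$, because $s/(s+\alpha)<3r/(3r+1)$.

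Consider first the bias. Let $f_\lambda=\sum(1+\lambda\gamma_\nu)^{-1}g_\nu\phi_\nu$, $h=f_\lambda-f_0$ and $e=Ef_{n\lambda}-f_\lambda$. Then $\|h\|_\rho^2=B_\rho(\lambda)$, and $\|h\|_\tau\le\bar\lambda^{(s-\tau)/2}\|f_0\|_s$ for $0\le\tau\le s$. Subtracting the normal equations for $f_\lambda$ and $Ef_{n\lambda}$ gives
$$[e,w]+\Delta_n(e,w)=-\Delta_n(h,w),\qquad w\in W.$$
Taking $w=e$, we get $(1-\eta)|e|\le Jd_n\|f_0\|_s$. By Hölder's inequality, we also have $|\Delta_n(h,h)|\le Jd_n\|h\|_0\|h\|_s$. Writing $b^2=n^{-1}\|(I-A)K_nf_0\|^2$, we conclude that
$$(2.2)\qquad b=Y(\lambda)^{1/2}+O(d_n),\qquad\|Ef_{n\lambda}-f_0\|_\rho=B_\rho(\lambda)^{1/2}+O(d_n\bar\lambda^{-\rho/2}).$$
Assumption 4 gives $B_\rho(\lambda)\ge Y(\lambda)\gtrsim\bar\lambda^2$, which proves the last assertion. If $\lambda\le1$, then
$$\lambda^\rho\bar L_\rho(\lambda)\gtrsim\lambda^3+n^{-1}\lambda^{-\alpha}\gtrsim n^{-3r/(3r+1)},$$
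and likewise with $\rho$ replaced by 0. So the squares of the two error terms in (2.2) are $o(\bar L_0)$ and $o(\bar L_\rho)$ respectively.

Now let $\lambda\to0$ and consider the variance. Let $D_\tau$ be the diagonal operator representing $(\cdot,\cdot)_\tau$, with entries $(1+\gamma_\nu)^\tau/(1+\lambda\gamma_\nu)$. Then $\|D_\rho\|\le\lambda^{-\rho}$. The operator $G=D_0+R$ represents $n^{-1}(K_n\cdot,K_n\cdot)$, so it is non-negative and of finite rank. With $H=(I+R)^{-1}$, the normal equations give
$$\operatorname{tr}A=\operatorname{tr}HG,\qquad\operatorname{tr}A^2=\operatorname{tr}HGHG,$$
$$E\|f_{n\lambda}-Ef_{n\lambda}\|_\rho^2=\sigma^2n^{-1}\operatorname{tr}HD_\rho HG .$$
By Assumption 2, for $j=1,2$ and $0\le\tau<j-\alpha$,
$$(2.3)\qquad\sum_\nu\frac{(1+\gamma_\nu)^\tau}{(1+\lambda\gamma_\nu)^j}\sim c\alpha\,\Gamma(\tau+\alpha)\Gamma(j-\tau-\alpha)\,\lambda^{-\tau-\alpha}.$$
The diagonal entries of $R$ are bounded in modulus by $Jd_n(1+\gamma_\nu)^{s/2}/(1+\lambda\gamma_\nu)$. By (2.3), the sum of these bounds is $O(\eta\lambda^{-\alpha})$. In particular, $\operatorname{tr}G=O(\lambda^{-\alpha})$. Since $|\operatorname{tr}ZG|\le\|Z\|\operatorname{tr}G$ for every bounded $Z$, it follows that
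$$\operatorname{tr}A^j=\operatorname{tr}D_0^j+O(\eta\lambda^{-\alpha})\quad(j=1,2),\qquad\operatorname{tr}HD_\rho HG=\operatorname{tr}D_\rho D_0+O(\eta\lambda^{-\rho-\alpha}).$$
By (2.3), the variance terms of $EL_\rho$ and $ER$ are therefore asymptotic to $c_\rho\lambda^{-\rho}v_n(\lambda)$ and $c_0v_n(\lambda)$. Also $\sigma^2n^{-1}\operatorname{tr}(2A-A^2)\sim v_n(\lambda)$. The identity $ED(\lambda)-\sigma^2=b^2-\sigma^2n^{-1}\operatorname{tr}(2A-A^2)$ completes the proof. □

The discrepancy equation allows us to eliminate $n$. Let $t_n$ be the unique solution of $Y(t)=v_n(t)$, and define
$$(2.4)\qquad\ell(t,u)=u^{-\rho}X(ut)+c_\rho u^{-\rho-\alpha}Y(t),\qquad Q(t)=\frac{\ell(t,\vartheta)}{\inf_{u>0}\ell(t,u)} .$$
Termwise differentiation gives
$$(2.5)\qquad0\le tY'(t)\le2Y(t),\qquad\rho X(t)\le tX'(t)\le(2+\rho)X(t).$$
Thus the first term of $\ell(t,u)$ is non-decreasing in $u$, and
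$$(2.6)\qquad\inf_{u\le U}\ell(t,u)\le\inf_{u>0}\ell(t,u)+c_\rho U^{-\rho-\alpha}Y(t).$$
Consequently, if $\ell(t,\cdot)/Y(t)$ converges locally uniformly along a sequence of values of $t$, then the infima converge to the infimum of the limit. Large $u$ are controlled by (2.6), and small $u$ by the second term of $\ell$.

**LEMMA 2.2.** *Suppose that Assumptions 1–4 hold, $0\le\rho\le1$ and $f_0\in W_\rho$. Then $\lambda_D\sim t_n$. The upper and lower limits of $I_\rho(n,\vartheta)$ as $n\to\infty$ equal those of $Q(t)$ as $t\to0$.*

PROOF: The function $t^\alpha Y(t)$ equals a constant multiple of $1/n$ at $t_n$, and the derivative of its logarithm with respect to $\log t$ is at least $\alpha$. Hence $t_n\to0$ and $t_{n+1}/t_n\to1$. Dominated convergence gives $Y(t)=o(t^s)$, while $v_n(\lambda_n)\approx\lambda_n^s$. So $t_n/\lambda_n\to\infty$. For fixed $u$, Lemma 2.1 gives
$$(2.7)\qquad ED(ut_n)-\sigma^2=Y(ut_n)-u^{-\alpha}Y(t_n)+o(Y(t_n)).$$
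This is eventually positive if $u>1$ and negative if $u<1$. Since $ED$ is continuous and increasing [15, section 3], $\lambda_D$ exists for large $n$ and $\lambda_D\sim t_n$.

For $\lambda\le\lambda_n$ we have $\bar L_\rho(\lambda)\gtrsim\lambda_n^{s-\rho}$. On the other hand, $\inf\bar L_\rho=o(\lambda_n^{s-\rho})$. If $\rho\ge s$, this holds because $\inf\bar L_\rho\to0$. If $\rho<s$, use $B_\rho(\lambda)=o(\lambda^{s-\rho})$ at $\lambda=U\lambda_n$ with $U$ large. So the restriction $\lambda\ge\lambda_n$ eventually has no effect on $\inf\bar L_\rho$. By Lemma 2.1, $\lambda_\rho$ exists for large $n$, it tends to 0, and
$$(2.8)\qquad EL_\rho(\lambda_\rho)\sim\bar L_\rho(\lambda_\rho)\sim\inf_{\lambda>0}\bar L_\rho(\lambda).$$

If $\rho=0$, then $\bar L_0(ut_n)=\ell(t_n,u)$. If $\rho>0$, the inequality $0\le(1+\gamma)^\rho-\gamma^\rho\le1$ gives
$$(2.9)\qquad0\le t_n^\rho\bar L_\rho(ut_n)-\ell(t_n,u)\le t_n^\rho\max\{1,u^2\}Y(t_n).$$
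In either case, (2.6) yields $t_n^\rho\inf\bar L_\rho=\inf_u\ell(t_n,u)+o(Y(t_n))$. Moreover, $t_n^\rho EL_\rho(\vartheta\lambda_D)\sim\ell(t_n,\vartheta)\gtrsim Y(t_n)$. Therefore
$$1/I_\rho(n,\vartheta)=1/Q(t_n)+o(1).$$
By (2.5), $\log Q$ is a Lipschitz function of $\log t$. The result follows since $t_{n+1}/t_n\to1$. □

Suppose in addition that the errors are independent and identically distributed with a finite fourth moment. Then $D(ut_n)-n^{-1}\|\varepsilon\|^2$ has mean (2.7) and variance
$$O(n^{-1}b^2+n^{-2}\operatorname{tr}A)=O(Y(t_n)/n)=o(Y(t_n)^2).$$
By Chebyshev's inequality and the monotonicity of $D$, the solution $\tilde\lambda_D$ of $D(\lambda)=n^{-1}\|\varepsilon\|^2$ exists with probability tending to 1, and $\tilde\lambda_D/\lambda_D\to1$ in probability. Evaluating $EL_\rho$ at $\vartheta\tilde\lambda_D$ therefore gives the inefficiency $I_\rho(n,\vartheta)(1+o_p(1))$.

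Lastly, note that $Y(t)=\int(t^{-1}+x)^{-2}dS(x)$. By Karamata's theorem for Stieltjes transforms [1, Theorem 1.7.4], for $0<\beta\le2$,
$$(2.10)\qquad f_0\in V_\beta\iff\lim_{t\to0}Y(ut)/Y(t)=u^\beta\quad\text{for all }u>0 .$$

## 3. ASYMPTOTIC INEFFICIENCY OF $\lambda_D$

For $\rho<\beta\le2$, define
$$\ell_\beta(u)=\frac{\Phi_\rho(\beta)}{\beta-\rho}\,u^{\beta-\rho}+\frac{k_\rho}{\rho+\alpha}\,u^{-\rho-\alpha},\qquad\mathcal I_\rho(\beta,\vartheta)=\frac{\ell_\beta(\vartheta)}{\inf_u\ell_\beta(u)} .$$
If $\Phi_\rho(\beta)>0$, the only stationary point of $\ell_\beta$ is its minimiser $u_\beta=(k_\rho/\Phi_\rho(\beta))^{1/(\beta+\alpha)}$. Substitution gives
$$(3.1)\qquad\mathcal I_\rho(\beta,\vartheta)=\frac{1-p+pq}{q^{\,p}},\qquad p=\frac{\rho+\alpha}{\beta+\alpha},\qquad q=\frac{\vartheta^{\beta+\alpha}\Phi_\rho(\beta)}{k_\rho}.$$
This is a ratio of an arithmetic to a geometric mean, so it equals 1 exactly when $q=1$. It is infinite when $\beta=2$ and $\rho>0$.

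**THEOREM 3.1.** *Suppose that Assumptions 1–4 hold, $0\le\rho\le1$, $\vartheta>0$ and $f_0\in V_\beta$ with $\rho<\beta\le2$. Then as $n\to\infty$,*
$$I_\rho(n,\vartheta)\to\mathcal I_\rho(\beta,\vartheta)\qquad\text{and}\qquad\lambda_D/\lambda_\rho\to(\Phi_\rho(\beta)/k_\rho)^{1/(\beta+\alpha)} .$$

PROOF: Integration by parts gives
$$\frac{X(t)}{t^2S(1/t)}=-\int_0^\infty\frac{S(x/t)}{S(1/t)}\,d\Big[\frac{x^\rho}{(1+x)^2}\Big].$$
The ratio in the integrand is at most 1 for $x\le1$. For $x\ge1$ and small $t$, Potter's bound [1, Theorem 1.5.6] shows that it is $O(x^{2-\beta+\delta})$, where we choose $0<\delta<\beta-\rho$. By dominated convergence and the beta integral, the right side tends to $\Gamma(3-\beta)\Gamma(\beta)\Phi_\rho(\beta)/(\beta-\rho)$ as $t\to0$.

The same calculation with $\rho=0$ applies to $Y$. Hence $X(t)/Y(t)\to\Phi_\rho(\beta)/(\beta-\rho)$, and $\ell(t,u)/Y(t)\to\ell_\beta(u)$ locally uniformly. The infima converge too, so Lemma 2.2 gives the first limit.

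Write $\lambda_\rho=u_nt_n$. By (2.8) and (2.9), $\ell(t_n,u_n)/Y(t_n)\to\inf\ell_\beta$. If $\Phi_\rho(\beta)>0$, the monotonicity of the two terms of $\ell$ confines $u_n$ to a compact subset of $(0,\infty)$, and so $u_n\to u_\beta$. If $\Phi_\rho(\beta)=0$, the infimum is 0, which forces $u_n\to\infty$. □

In particular, if $f_0\in W_2$, then $\lambda_D$ exceeds the minimiser of the risk by the limiting factor $(2/k_0)^{r/(2r+1)}$. Under our assumptions, this extends the oversmoothing result [15, Theorem 3.4] from $W_3$ to $W_2$ and removes its unimodality hypothesis.

For $\rho>0$, the inefficiency tends to infinity for every $f_0\in W_2$ satisfying Assumption 4. So the endpoint case $\beta=2$, $\rho>0$ in the first part of [15, Theorem 3.3] does not hold for a fixed solution in our setting. The reason is that the squared bias is then $o(\lambda^{2-\rho})$, and does not attain that order.

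The next theorem shows that irregular coefficients cannot improve on (3.1).

**THEOREM 3.2.** *Suppose that Assumptions 1–4 hold, $0\le\rho\le1$, $\vartheta>0$ and $\beta(f_0)>\rho$. With $\beta=\min\{\beta(f_0),2\}$,*
$$\limsup_{n\to\infty}I_\rho(n,\vartheta)\ge\mathcal I_\rho(\beta,\vartheta).$$
*Equality holds if $f_0\in V_\beta$.*

PROOF: We have $\ell(t,u)=\sum_{\nu>m}g_\nu^2\kappa_u(t\gamma_\nu)$, where
$$\kappa_u(x)=\frac{u^2x^{2+\rho}}{(1+ux)^2}+c_\rho u^{-\rho-\alpha}\frac{x^2}{(1+x)^2}\lesssim\min\{x^2,x^\rho\}.$$
Suppose that $\limsup I_\rho(n,\vartheta)<M<\infty$. Fix $u>0$, and put
$$\kappa=M\kappa_u-\kappa_\vartheta,\qquad h(t)=\sum_{\nu>m}g_\nu^2\kappa(t\gamma_\nu).$$
By Lemma 2.2, $h\ge0$ on some interval $(0,t_0]$. Also $|h(t)|\le Ct^\rho$ for all $t$. For $\rho<z<2$, the beta integral gives
$$\hat\kappa(z):=\int_0^\infty\kappa(x)x^{-z-1}dx=\Gamma(2-z)\Gamma(z)\,[M\ell_z(u)-\ell_z(\vartheta)].$$
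Since $u$ is arbitrary, it suffices to show that $M\ell_\beta(u)\ge\ell_\beta(\vartheta)$.

First let $\beta<2$. Take $\delta>0$ with $\rho<\beta-\delta$ and $\beta+\delta<2$, and define
$$w_R(y)=\min\{y^{\beta+\delta},\,Ry^{\beta-\delta}\},\qquad R\ge1 .$$
The sum $\sum g_\nu^2w_R(\gamma_\nu)$ is finite because $f_0\in W_{\beta-\delta}$. It tends to infinity with $R$ because $f_0\notin W_{\beta+\delta}$. The ratio $w_R(y/x)/w_R(y)$ lies between $x^{-\beta-\delta}$ and $x^{-\beta+\delta}$. Therefore, by Fubini's theorem,
$$\int_0^\infty h(t)w_R(1/t)\frac{dt}t=\sum_{\nu>m}g_\nu^2\int_0^\infty\kappa(x)w_R(\gamma_\nu/x)\frac{dx}x\le(\hat\kappa(\beta)+e_\delta)\sum_{\nu>m}g_\nu^2w_R(\gamma_\nu),$$
where
$$e_\delta=\int_0^\infty|\kappa(x)|\,|x^\delta-x^{-\delta}|\,x^{-\beta-1}dx\to0\quad\text{as }\delta\to0 .$$
The left side is at least $-C\int_{t_0}^\infty t^{\rho-\beta-\delta-1}dt$, which does not depend on $R$. Letting $R\to\infty$ gives $\hat\kappa(\beta)+e_\delta\ge0$. Letting $\delta\to0$ gives $\hat\kappa(\beta)\ge0$, as required.

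Now let $\beta=2$. For $\rho<z<2$,
$$\hat\kappa(z)\sum_{\nu>m}g_\nu^2\gamma_\nu^z=\int_0^\infty h(t)t^{-z-1}dt\ge-C\int_{t_0}^\infty t^{\rho-z-1}dt .$$
As $z\uparrow2$, the right side is bounded, the sum is bounded away from 0, and $\Gamma(2-z)\to\infty$. Hence $M\ell_2(u)\ge\ell_2(\vartheta)$.

The case of equality is Theorem 3.1. □

We next determine when the inefficiency is bounded. Conditions of the form (3.2) below also arise in the theory of the quasi-optimality criterion [13].

**THEOREM 3.3.** *Suppose that Assumptions 1–4 hold, $0\le\rho\le1$, $\vartheta>0$ and $f_0\in W_\rho$. If $\rho=0$, then $\vartheta\lambda_D$ is weakly ao. If $\rho>0$, it is weakly ao for $EL_\rho$ if and only if*
$$(3.2)\qquad\sum_{\gamma_\nu\le x}\gamma_\nu^2g_\nu^2\lesssim x^{2-\rho}\sum_{\gamma_\nu>x}\gamma_\nu^\rho g_\nu^2\qquad\text{as }x\to\infty .$$

PROOF: By (2.5), $\ell(t,\vartheta)\approx X(t)+Y(t)$, and for $u\ge1$,
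$$X(t)\le\ell(t,u)\le u^2X(t)+c_\rho u^{-\rho-\alpha}Y(t).$$
For $u\le1$, splitting the sum for $X(t)$ at $t\gamma_\nu=1/u$ gives
$$X(t)\le u^{-\rho}Y(t)+4u^{-\rho}X(ut)\lesssim\ell(t,u),$$
uniformly in $u$. Thus $Q$ is bounded near 0 if $Y\lesssim X$. If instead $X/Y\to0$ along a sequence, the upper bound with large fixed $u$ shows that $Q\to\infty$ along it. So weak asymptotic optimality is equivalent to $Y\lesssim X$ near 0. This is automatic if $\rho=0$.

Let $\rho>0$, and put $T(x)=\sum_{\gamma_\nu>x}\gamma_\nu^\rho g_\nu^2$. We have $Y(t)\le t^2S(1/t)+t^\rho T(1/t)$ and $t^\rho T(1/t)\le4X(t)$. So (3.2) implies $Y\lesssim X$.

Conversely, $X(t)\le\delta^\rho Y(t)+t^\rho T(\delta/t)$ for every $\delta>0$. If $Y\lesssim X$, a sufficiently small fixed $\delta$ therefore gives
$$t^2S(\delta/t)\lesssim Y(t)\lesssim t^\rho T(\delta/t),$$
which is (3.2). □

## 4. ASYMPTOTIC OPTIMALITY OF $\lambda_D$

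Theorem 3.2 restricts the smoothness index of a solution for which $\vartheta\lambda_D$ is ao. To obtain regular variation, we use a relation between the bias in the discrepancy and the derivative of the bias in the loss. Define
$$\xi(x)=\frac{x^2}{(1+x)^2},\qquad\psi(x)=\frac{2x^{2+\rho}}{(1+x)^3},\qquad\Psi(t)=tX'(t)-\rho X(t)=\sum_\nu g_\nu^2\psi(t\gamma_\nu).$$

**LEMMA 4.1.** *For $0\le\rho\le1$, there is a positive Radon measure $\pi$ on $(0,\infty)$, whose support contains an interval, such that*
$$(4.1)\qquad\xi(x)=\int\psi(wx)\,\pi(dw)\quad(x>0),\qquad\int w^z\,\pi(dw)=\frac1{\Phi_\rho(z)}\quad(0<z\le2).$$
*If $\rho=0$, then $\pi(dw)=dw/w$ on $(0,1)$.*

PROOF: Let $\pi_1$ have density $w^{-1}(1-w)^{-\rho}/\Gamma(1-\rho)$ on $(0,1)$. Let $\pi_2$ be the image under $w\mapsto1/w$ of the measure with density $w(1-w)^{\rho-1}/\Gamma(\rho)$ on $(0,1)$. We interpret $\pi_1$ for $\rho=1$, and $\pi_2$ for $\rho=0$, as the unit mass at 1. For $0<\operatorname{Re}z<2$,
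$$\int w^z\pi_1(dw)=\frac{\Gamma(z)}{\Gamma(1-\rho+z)},\qquad\int w^z\pi_2(dw)=\frac{\Gamma(2-z)}{\Gamma(2+\rho-z)} .$$
Their multiplicative convolution $\pi$ satisfies the second identity in (4.1). Both sides are infinite if $z=2$ and $\rho>0$.

Since $\int_0^\infty\psi(x)x^{-z-1}dx=\Gamma(2+\rho-z)\Gamma(1-\rho+z)$, both sides of the first identity have Mellin transform $\Gamma(2-z)\Gamma(z)$ in this strip. They therefore agree almost everywhere. Because $|x\psi'(x)|\le3\psi(x)$, the right side is finite and continuous everywhere, and the identity holds for all $x$. □

We use Deny's theorem [7] in the following multiplicative form. *Let $\tau$ be a positive Radon measure on $(0,\infty)$ whose support contains an interval. Every continuous $h\ge0$ satisfying $h(u)=\int h(uw)\,\tau(dw)$ for all $u>0$ is a non-negative linear combination of the powers $u^z$, $z\in\mathbb R$, for which $\int w^z\tau(dw)=1$.* By strict convexity there are at most two such $z$.

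**THEOREM 4.1.** *Suppose that Assumptions 1–4 hold, $0\le\rho\le1$, $\vartheta>0$ and $\beta(f_0)>\rho$. Then $\vartheta\lambda_D$ is ao for $EL_\rho$ if and only if $f_0\in V_\beta$ for some $\beta\in(\rho,2]$ satisfying*
$$(4.2)\qquad\vartheta^{\beta+\alpha}\,\Phi_\rho(\beta)=k_\rho .$$

PROOF: Sufficiency follows from Theorem 3.1 and (3.1). For necessity, suppose that $Q(t)\to1$ as $t\to0$, and put $N=X+Y$.

*Step 1: an approximate equation.* For $u$ near $\vartheta$, both $\ell(t,u)$ and its second derivative with respect to $\log u$ are $O(N(t))$. Since $\ell(t,u)\ge\ell(t,\vartheta)-o(N(t))$, Taylor's formula shows that the first derivative at $\vartheta$ is $o(N(t))$. Now
$$u\,\partial_u\ell(t,u)=u^{-\rho}[\Psi(ut)-k_\rho u^{-\alpha}Y(t)],$$
and hence
$$(4.3)\qquad\Psi(\vartheta t)=k_\rho\vartheta^{-\alpha}Y(t)+o(N(t)).$$

*Step 2: limits of dilates.* Let $\omega(x)=(1+x^\rho)\xi(x)$. The measures
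$$N(t)^{-1}\sum_{\nu>m}g_\nu^2\,\omega(t\gamma_\nu)\,\delta_{t\gamma_\nu}$$
are probability measures on the compact space $[0,\infty]$. Every sequence $t\to0$ has a subsequence along which they converge weakly. Write the limit as $a\delta_0+\omega\mu+a'\delta_\infty$, where $\mu$ is a measure on $(0,\infty)$.

The kernels $\xi(ux)$, $(ux)^\rho\xi(ux)$ and $\psi(ux)$, and their derivatives in $u$, extend continuously to $x\in[0,\infty]$ after division by $\omega(x)$. Hence $X(ut)$, $Y(ut)$, $\Psi(ut)$ and $N(ut)$, each divided by $N(t)$, converge together with their derivatives. Denote the limits by $X_*(u)$, $Y_*(u)$, $\Psi_*(u)$ and $N_*(u)$. Then $N_*(1)=1$, and (4.3) gives
$$(4.4)\qquad\Psi_*(\vartheta u)=k_\rho\vartheta^{-\alpha}Y_*(u),\qquad u>0 .$$

We claim that
$$(4.5)\qquad Y_*(u)=\int\Psi_*(uw)\,\pi(dw).$$
If $\rho>0$, then
$$Y_*(u)=au^2+\int\xi(ux)\,d\mu,\qquad\Psi_*(u)=\int\psi(ux)\,d\mu .$$
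Since $\psi\le2\xi$, dominated convergence shows that both integrals are $o(u^2)$ as $u\to\infty$. So (4.4) forces $a=0$, and (4.5) follows from Lemma 4.1.

If $\rho=0$, then $uY_*'(u)=\Psi_*(u)=au^2+\int\psi(ux)\,d\mu$, which tends to 0 as $u\to0$. By (4.4), $Y_*(0+)=0$, and integration gives (4.5).

*Step 3: the form of the limits.* By (4.4) and (4.5),
$$\Psi_*(u)=k_\rho\vartheta^{-\alpha}\int\Psi_*(uw/\vartheta)\,\pi(dw).$$
Deny's theorem gives $\Psi_*(u)=\sum_iA_iu^{z_i}$ with $A_i\ge0$, where the $z_i$ are the real roots, at most two in number, of
$$(4.6)\qquad k_\rho\vartheta^{-\alpha-z}\int w^z\pi(dw)=1 .$$
We have $(u^{-\rho}X_*)'=u^{-\rho-1}\Psi_*$ and $X_*\ge0$. So only roots $z_i>\rho$ can occur, and
$$X_*(u)=A_0u^\rho+\sum_i\frac{A_i}{z_i-\rho}\,u^{z_i},\qquad A_0\ge0 .$$
Let $\mathcal Z$ consist of $\rho$ and the roots of (4.6) that exceed $\rho$. This finite set does not depend on the subsequence. By the last formula and (4.4), $N_*$ is a convex combination of the powers $u^z$, $z\in\mathcal Z$.

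*Step 4: only one power occurs.* Put $\zeta(t)=tN'(t)/N(t)$, which lies in $[0,3]$. Along a subsequence as in Step 2, $\zeta(t)$ tends to the mean of the probability distribution on $\mathcal Z$ that defines $N_*$. Likewise, $t\zeta'(t)$ tends to its variance.

Suppose that $\zeta$ has no limit at 0. Choose $y\notin\mathcal Z$ strictly between its lower and upper limits. Since $\zeta$ crosses the level $y$ infinitely often in both directions, there is a sequence $t\to0$ with $\zeta(t)=y$ and $\zeta'(t)\le0$. A subsequence then gives a distribution on $\mathcal Z$ with mean $y$ and variance 0, which is impossible.

Hence $\zeta(t)$ tends to a limit $\beta$. Every $N_*$ equals $u^\beta$, and $\beta\in\mathcal Z$. Since $\beta(f_0)>\rho$, we have $N(t)=O(t^{\rho+\delta})$ for some $\delta>0$. Thus $\beta\ne\rho$, and $\beta$ is a root of (4.6). By Step 3, every $Y_*$ is a positive multiple of $u^\beta$. It follows that $Y(ut)/Y(t)\to u^\beta$ as $t\to0$.

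Now (2.5) gives $\beta\le2$, (2.10) gives $f_0\in V_\beta$, and (4.1) turns (4.6) into (4.2). □

For the uncorrected estimate, each norm with $\rho>0$ selects a single class.

**THEOREM 4.2.** *Suppose that Assumptions 1–4 hold.*

(a) *The estimate $\lambda_D$ is not ao for the risk.*

(b) *For $0<\rho\le1$, the equation $\Phi_\rho(\beta)=k_\rho$ has exactly one root $\beta_\rho$ in $(k_0,2]$. If $\beta(f_0)>\rho$, then $\lambda_D$ is ao for $EL_\rho$ if and only if $f_0\in V_{\beta_\rho}$.*

(c) *The root $\beta_\rho$ decreases strictly with $\rho$, from the limit 2 at $\rho=0$ to $\beta_1=2-1/r$. In particular, $\lambda_D$ is ao for at most one $\rho\in[0,1]$ with $\rho<\beta(f_0)$.*

PROOF: If $f_0\in V_\beta\cap W_s$, then $\beta\ge s>k_0$ by (2.1). Since $\Phi_0(\beta)=\beta$, part (a) follows from Theorem 4.1.

Let $\chi=\Gamma'/\Gamma$, which is strictly increasing and strictly concave on $(0,\infty)$. For $0<\beta<2$,
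$$\partial_\rho\log\Phi_\rho(\beta)=\chi(2+\rho-\beta)-\chi(1-\rho+\beta),$$
and this is strictly decreasing in $\beta$. By (1.2), the ratio $\Phi_\rho(\beta)/k_\rho$ is therefore strictly increasing in $\rho$ if $\beta<1-\alpha$, and strictly decreasing in $\rho$ if $\beta>1-\alpha$.

The ratio equals 1 at $(\rho,\beta)=(0,k_0)$. It also equals 1 at $(1,2-\alpha)$, because $\Phi_1(\beta)=2-\beta$ and $k_1=\alpha$. Hence, for $0<\rho\le1$,
$$\Phi_\rho(k_0)>k_\rho,\qquad\Phi_\rho(2-\alpha)\ge k_\rho,\qquad\Phi_\rho(2)=0 .$$
Moreover,
$$(\log\Phi_\rho)''(\beta)=[\chi'(2+\rho-\beta)-\chi'(2-\beta)]+[\chi'(1-\rho+\beta)-\chi'(\beta)]<0 .$$
So there is exactly one root in $(k_0,2]$, and it lies in $[2-\alpha,2)$. Theorem 4.1 now gives (b).

The monotonicity of the ratio in $\rho$ shows that $\beta_\rho$ is strictly decreasing. For fixed $\beta\in(k_0,2)$, the ratio tends to $\beta/k_0>1$ as $\rho\to0$, and so $\beta_\rho\to2$. The classes $V_\beta$ are disjoint, which completes (c). □

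By Theorem 3.1, for $f_0\in V_\beta$ with $\beta>\rho>0$, the estimate $\lambda_D$ eventually oversmooths for $EL_\rho$ if $\beta<\beta_\rho$, and undersmooths if $\beta>\beta_\rho$.

For the risk there is a stronger converse, in which the value of the limit is not prescribed. The limiting equation is then nonlinear, and a different argument is needed.

**THEOREM 4.3.** *Suppose that Assumptions 1–4 hold. Then $I_{D/R}$ converges as $n\to\infty$ if and only if $f_0\in V_\beta$ for some $\beta\in[s,2]$. The limit is then $\mathcal I_0(\beta,1)$, which is strictly increasing in $\beta$ and so determines $\beta$.*

PROOF: For $z>0$, put $M(z)=\min_{u>0}(u^z+c_0u^{-\alpha})$. Then $\mathcal I_0(z,1)=(1+c_0)/M(z)$ for $z\le2$. The minimiser is $u_z=(k_0/z)^{1/(z+\alpha)}$, and $M'(z)=u_z^z\log u_z$. Thus $M$ increases strictly on $(0,k_0]$ and decreases strictly on $[k_0,\infty)$. By (2.1) and Theorem 3.1, only necessity remains to be proved.

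Suppose that $I_{D/R}$ converges. Its limit is finite by Theorem 3.3, and we write it as $(1+c_0)/M_0$. Let $Y_*$ be any limit of dilates of $Y$, constructed as at the start of Step 2 above with $\rho=0$. That construction did not use (4.3). By its integral representation, $Y_*$ is positive, and it is either constant or strictly increasing. Lemma 2.2 and the remark after (2.6) give
$$(4.7)\qquad\inf_{u>0}\Big[\frac{Y_*(ut)}{Y_*(t)}+c_0u^{-\alpha}\Big]=M_0\qquad\text{for every }t>0 .$$

Assume that $Y_*$ is not constant, and put $\zeta_*(t)=tY_*'(t)/Y_*(t)$. We shall show that $M(\zeta_*(t))=M_0$ for every $t$.

The infimum in (4.7) is attained. Otherwise $Y_*(\infty)=M_0Y_*(t)$, and the infimum at any larger value of $t$ would be less than $M_0$. Let $u_0$ be a minimiser at $t$. The function
$$(t,u)\mapsto Y_*(ut)-(M_0-c_0u^{-\alpha})Y_*(t)$$
is non-negative everywhere and vanishes at $(t,u_0)$. Both its partial derivatives vanish there, which gives
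$$(4.8)\qquad\zeta_*(u_0t)=\zeta_*(t)=\frac{\alpha c_0u_0^{-\alpha}}{M_0-c_0u_0^{-\alpha}} .$$

If $u_0=1$, then $M_0=1+c_0=M(k_0)$ and $\zeta_*(t)=k_0$, as required. Suppose that $u_0\ne1$. The right side of (4.8) is strictly decreasing in $u_0$ wherever its denominator is positive. So the value of $\zeta_*$ at a point determines the minimiser at that point. Hence $u_0$ is also the minimiser at $u_0t,u_0^2t,\dots$, and
$$Y_*(u_0^jt)=u_0^{jz}Y_*(t),\qquad j=1,2,\dots,$$
where $z>0$ is defined by $u_0^z=M_0-c_0u_0^{-\alpha}$. By monotonicity, $\log Y_*(wt)=z\log w+O(1)$ for $w$ on the same side of 1 as $u_0$.

For $u$ near $u_0$, iteration of (4.7) gives
$$Y_*(u^jt)\ge(M_0-c_0u^{-\alpha})^jY_*(t).$$
Taking $j$th roots and letting $j\to\infty$, we obtain $u^z+c_0u^{-\alpha}\ge M_0$, with equality at $u_0$. Therefore $u_0$ is the unique stationary point $u_z$. Thus $M(z)=M_0$ and $zu_0^z=\alpha c_0u_0^{-\alpha}$. By (4.8), $z=\zeta_*(t)$, which proves the claim.

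It follows that every limit point of $tY'(t)/Y(t)$ as $t\to0$ lies in the finite set $\{0\}\cup\{z:M(z)=M_0\}$. This function is bounded and continuous, so it has a limit $\beta\in[0,2]$. Hence $Y(ut)/Y(t)\to u^\beta$. Since $Y(t)=O(t^s)$, we have $\beta\ge s$, and (2.10) gives $f_0\in V_\beta$. □

To illustrate the results, consider periodic cubic spline smoothing, with $K=I$, $x_i=i/n$ and $\|Pf\|_W^2=\int(f'')^2$. Assumptions 2 and 3 hold with $r=4$, $s=1/2$ and $d_n=O(1/n)$, and $W_\rho$ is the periodic Sobolev space of order $2\rho$.

For the risk, every non-constant $f_0\in W$ has
$$\limsup_{n\to\infty}I_{D/R}\ge\mathcal I_0(1,1)=1.459\ldots,$$
and this constant is best possible. If $f_0$ has four square integrable derivatives, then $I_{D/R}\to1.777\ldots$.

For the loss $EL_1$, the critical index is $\beta_1=7/4$. Membership of $V_{7/4}$ means that $N^{-1}\sum_{\nu\le N}\gamma_\nu^2g_\nu^2$ varies slowly, and the numbers $\gamma_\nu g_\nu$ are the Fourier coefficients of $f_0^{(4)}$. If $f_0$ is itself a non-constant periodic cubic spline, these means converge to the sum of the squared jumps of $f_0'''$. So $\lambda_D$ is ao for $EL_1$ at every such spline, although its inefficiency tends to infinity at every non-constant $C^4$ periodic function.

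Coefficients of the right order of magnitude are not enough. If $\gamma_\nu^2g_\nu^2=2+\sin\log\nu$ for $\nu>m$, then (3.2) holds with $\rho=1$, but the means do not vary slowly. For this solution, $\lambda_D$ is weakly ao for $EL_1$, but no constant multiple of $\lambda_D$ is ao.
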